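# Global Convergence and Complexity of a Step-Controlled Inexact-Restoration Method for Complex Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inexact-restoration method for $n$ homogeneous complex polynomial equations in $n+1$ unknowns is analyzed in exact arithmetic. It takes Newton steps, incorporates the equations one at a time, and has a prescribed steplength bound as its only safeguard. If every leading subsystem has full rank on its zero set then, in the limit of a small bound, the zeros share the starting points equally. For Gaussian (Kostlan) systems and any fixed success probability below one, an approximate zero is found from any fixed starting point in $O(n^2\log^2 n)$ iterations, whatever the degrees. A smoothed version, with a random starting point, is also proved.

**Key words:** Inexact-restoration methods, steplength control, Brown–Brent methods, polynomial systems, Smale's 17th problem.

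## 1 Introduction

The problem studied here is to find $x$ such that

$$f_1(x)=\dots=f_n(x)=0,\qquad x\in\mathbb P(\mathbb C^{n+1}),\tag{1}$$

where $f_i$ is a homogeneous polynomial of degree $d_i$ and $1\le d_1\le\dots\le d_n$. We write $F=(f_1,\dots,f_n)$ and $\mathcal D=d_1\cdots d_n$.

Inexact restoration (IR) methods ([1, 2]) alternate a step on the linearized constraints with a step that recovers feasibility. Birgin and Martínez ([2]) proved local convergence of an IR method without a merit function. Equipped only with a bound on the steplength, it was as robust in their tests as a globally convergent code. They related this to a similar experience of Moré and Cosnard ([3]) with methods of Brown–Brent type ([4, 5]), which treat the equations of a system one after another. They suggested that controlling the steplength is the main service that globalization provides.

Convergence to stationary points without a merit function is now known for several algorithms (see, for example, [6]). We ask for more. Can steplength control alone lead a local method to an actual solution, in few iterations, on a class of problems that is considered difficult?

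The standard class for such a question is that of Smale's 17th problem ([7]): solve (1), for Gaussian $F$, in average polynomial time. Beltrán and Pardo ([8]) gave a randomized solution, whose output is uniformly distributed among the zeros. Bürgisser and Cucker ([9]) gave a smoothed analysis and a nearly polynomial deterministic algorithm. Lairez ([10]) obtained a deterministic solution by extracting randomness from the input. The best published step count that we know is the average of $O(n^4d_n^2)$ continuation steps of [11]; see [12] for systems given by an evaluation program. All these algorithms follow a path of systems, beginning with one that has a known zero. Armentano and Shub ([13]) studied the Newton homotopy from an arbitrary point, and left open whether its cost is polynomial.

Our method uses no start system, no random numbers, no derivatives beyond the first and no descent test. In stage $k$, the equations $f_1,\dots,f_{k-1}$ are the constraints. The tangent Newton step for $f_k$ is cut to a prescribed length, and Newton steps then restore feasibility. In exact arithmetic, we prove the following.

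(a) Suppose that each subsystem $(f_1,\dots,f_j)$ has full rank on its zero set. As the steplength bound tends to zero, with enough iterations allowed, the fraction of starting points that lead to any given zero tends to $1/\mathcal D$ (Theorem 3.2).

(b) Let $F$ be a Kostlan system and fix any starting point. With probability at least $1-\delta$, an approximate zero is found in $O(n^2\delta^{-2}\ln^2(n/\delta))$ iterations (Theorem 4.3). For fixed $\delta$ and equal degrees, this means $O(n^2\log^3n)$ Newton steps in total, independently of the degree.

(c) Normalize an arbitrary system in the maximum norm and add $1/\beta$ times a Kostlan system. From a random starting point, the same success probability is reached in a number of iterations polynomial in $n$, $\beta$ and $1/\delta$ alone (Theorem 4.3).

For a fixed success probability, (b) improves the step count of [11]. It is a bound in probability, and we do not bound the average running time.

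The geometry behind the proof is known. The gradient flow of the logarithm of a normalized holomorphic function has basins of equal area. This is the gravitational allocation proposed by Sodin and Tsirelson and studied in [14, 15]. In higher dimensions the same flow underlies Biran's decomposition of a Kähler manifold ([16]). Equation-by-equation solvers are also familiar in numerical algebraic geometry ([17]). We use the flow to carry the uniform measure on each solution variety to the uniform measure on the next one. The main work is to show that the discrete iteration almost shares this property, since a constant distortion factor per stage would be exponentially large after $n$ stages.

Section 2 treats the iteration with exact restoration. Section 3 replaces exact restoration by finitely many Newton steps. Random systems are the subject of Section 4, and Section 5 contains final comments.

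## 2 Global Convergence with Exact Restoration

Points of $\mathbb P=\mathbb P(\mathbb C^{n+1})$ are represented by unit vectors, and $[p]$ is the point spanned by $p\ne0$. The distance is $\operatorname{dist}(x,y)=\arccos|y^*x|$, and the tangent space at $x$ is $x^\perp$. Norms are Euclidean or operator norms. Derivatives of nonholomorphic maps are taken over $\mathbb R$.

Let $F_j=(f_1,\dots,f_j)$, let $V_j\subset\mathbb P$ be its zero set, and let $V_0=\mathbb P$. We call $F$ *regular* if $F_j'(x)|_{x^\perp}$ has rank $j$ for all $j$ and all $x\in V_j$. By Bertini's theorem, almost every system is regular. In Sections 2 and 3, $F$ is regular. Then $V_j$ is a compact complex manifold of dimension $n-j$, and ([18], Chapter 5)

$$\operatorname{vol}V_j=d_1\cdots d_j\,\frac{\pi^{n-j}}{(n-j)!}.\tag{2}$$

We denote by $\mu_j$ the volume on $V_j$, normalized to have mass one. Thus $\mu_n$ gives mass $1/\mathcal D$ to each zero of $F$.

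If $F_j'(x)|_{x^\perp}$ has rank $j$, the *Newton step* $s_j(x)$ is the minimum-norm solution of

$$F_j'(x)s=-F_j(x),\qquad s\in x^\perp$$

(see [19]). We define $N_j(x)=[x+s_j(x)]$, and $R_j(x)=\lim_{r\to\infty}N_j^r(x)$ where the limit exists. Both $N_0$ and $R_0$ are the identity.

Given $\Delta\in(0,1)$, the steplength bound of stage $k\in\{1,\dots,n\}$ is

$$\Delta_k=\Delta\sqrt{(n-k+1)/d_k}.$$

The *exact iteration* of stage $k$ starts from $x\in V_{k-1}$. If $\|s_k(x)\|>5\Delta_k$, it moves to

$$T(x)=R_{k-1}(S(x)),\qquad\text{where}\quad S(x)=\Big[x+\Delta_k\frac{s_k(x)}{\|s_k(x)\|}\Big].$$

Otherwise it moves to $R_k(x)$, and the stage ends. Observe that $F_{k-1}'(x)s_k(x)=0$, which is the tangency condition of IR.

While stage $k$ is under discussion, we write

$$V=V_{k-1},\qquad d=d_k,\qquad m=n-k+1,\qquad h=\Delta\sqrt m,$$

and *all distances in $\mathbb P$ are multiplied by $\sqrt d$*. In these units the steplength bound is $h$, and (2) gives

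$$\operatorname{vol}V_k=(m/\pi)\operatorname{vol}V.\tag{3}$$

For $x\in V$, define $\varphi:x^\perp\to\mathbb C^k$, the matrix $B$ and the number $L$ by

$$\varphi_i(w)=\sqrt{d/d_i}\;f_i(x+w/\sqrt d),\qquad B=\varphi'(0),\qquad L=\max_{\|w\|\le1}\|\varphi(w)-\varphi(0)\|.$$

Let $\gamma$ be the distance from the last row of $B$ to the span of the other rows, and let $B^+$ be the pseudoinverse. The following functions of $x$ will be used throughout:

$$\rho=\frac{|f_k(x)|}{\gamma}=\sqrt d\,\|s_k(x)\|,\qquad \kappa=L\|B^+\|,\qquad \Gamma=\rho+\kappa,\qquad \omega=mh^2\Gamma^2+\frac{h^2\Gamma}{\rho}.$$

They are taken to be infinite if $\gamma=0$. By Cauchy's inequality, $\kappa\ge\|B\|\|B^+\|\ge1$.

The constants in $O(\cdot)$ are absolute. In particular, they do not depend on $n$, $F$ or the degrees. We call $x\in V$ *admissible* if $h\Gamma\le c$, where $c>0$ is a sufficiently small absolute constant.

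**Local coordinates.** Fix an admissible $x$, and represent $[p]$, where $p=x+w/\sqrt d$, by $w\in x^\perp$. The estimates below hold for $\|w\|\le100h$. Symbols such as $\rho$ and $\Gamma$, without an argument, refer to $x$.

A tangent vector $u$ at $w$ has length $\|u\|_w=(u^*Q(w)u)^{1/2}$, where

$$Q(w)=\frac1{1+\|w\|^2/d}\Big(I-\frac{ww^*}{d+\|w\|^2}\Big).$$

Here $Q=I+O(\|w\|^2)$, $Q'=O(\|w\|)$ and $Q''=O(1)$. The vector $u$ corresponds to the component of $u/\sqrt d$ orthogonal to $p$. Adding that component to $p$ leads to the point

$$X(w,u)=w+\frac{u}{1-w^*u/(d+\|w\|^2)}.$$

For $\|u\|=O(h)$,

$$X=w+u+O(\|u\|^2),\qquad \partial_wX=I+O(\|u\|^2),\qquad \partial_uX=I+O(\|u\|\|w\|).\tag{4}$$

Let $M$ be lower triangular and such that $MB$ has orthonormal rows. Then $\|M\|=\|B^+\|$ and $\|M^{-1}\|=\|B\|$. Put $\psi=M\varphi$ and $\chi=M\operatorname{diag}(d_i/d)\varphi$. Choosing the phase of the last row of $M$, and then orthonormal coordinates in $x^\perp$, we obtain

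$$\psi(0)=\chi(0)=-\rho e_k,\qquad \psi'(0)=[\,I_k\ \ 0\,].$$

The maps $\psi$ and $\chi$ are holomorphic and bounded by $\Gamma$ on the unit ball. So their derivatives of order at most three are $O(\Gamma)$ for $\|w\|\le1/2$. In particular,

$$\psi(w)=-\rho e_k+(w_1,\dots,w_k)+O(\Gamma\|w\|^2).\tag{5}$$

Define

$$A(w)=\psi'(w)-\frac{\chi(w)w^*}{1+\|w\|^2/d}.$$

For $j\in\{k-1,k\}$, let $A_j$, $\psi^{(j)}$ and $\chi^{(j)}$ consist of the first $j$ rows of $A$, $\psi$ and $\chi$. By Euler's identity and the triangularity of $M$, the Newton equation for $F_j$ at $w$ is $A_ju=-\psi^{(j)}$. Hence $N_j(w)=X(w,u_j(w))$, where

$$u_j=-A_j^\dagger\psi^{(j)},\qquad A_j^\dagger=Q^{-1}A_j^*(A_jQ^{-1}A_j^*)^{-1}.$$

Let $P_j=I-A_j^\dagger A_j$. Then $\Pi_j=P_j(0)$ is the orthogonal projector onto the last $n-j$ coordinates.

We have $A=[I_k\ 0]+O(h\Gamma)$, $A'=O(\Gamma)$ and $A''=O(\Gamma)$. Therefore $A_j^\dagger$ and $P_j$ have first derivatives $O(\Gamma)$ and second derivatives $O(\Gamma^2)$. Both $\|u_j\|$ and $\|u_j\|_w$ are $(1+O(h\Gamma))\|\psi^{(j)}\|$. Triangularity also gives $\|\chi^{(j)}\|\le\kappa\|\psi^{(j)}\|$. Consequently,

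$$(\psi^{(j)})'=A_j+O(\Gamma\|u_j\|),\qquad u_j'=P_j-I+O(\Gamma\|u_j\|).\tag{6}$$

Finally, any two projectors satisfy $\Pi(P-\Pi)\Pi=-\Pi(P-\Pi)^2\Pi$. So

$$\Pi_j(P_j(w)-\Pi_j)\Pi_j=O(\Gamma^2\|w\|^2).\tag{7}$$

The first theorem is the usual quadratic convergence of Newton's method, together with an estimate for the derivative of the limit.

**Theorem 2.1.** Let $x$ be admissible. Let $j=k-1$, or let $j=k$ and $\rho\le5h$. Then $R_j$ is a $C^1$ map from the ball $\|w\|<20h$ into $V_j$, and

$$\|R_j(w)-w\|\le(1+O(h\Gamma))\|u_j(w)\|,\qquad \|N_j^r(w)-R_j(w)\|=O(h2^{-2^r}),\tag{8}$$

$$R_j'(w)=P_j(w)+O(\Gamma\|u_j(w)\|).\tag{9}$$

If, in addition, $\psi^{(j)}(w)=O(h^2\Gamma)$ then, for all $\xi$,

$$\Pi_jR_j'(w)\xi=\Pi_j\xi+O\big(h^2\Gamma^2\|\xi\|+h\Gamma\|\xi-\Pi_j\xi\|\big).\tag{10}$$

*Proof.* Let $w^t=N_j^t(w)$ and $\eta_t=\Gamma\|u_j(w^t)\|$. By (5), $\|u_j(w)\|\le27h$, so $\eta_0=O(c)$. By (4), (6) and Taylor's formula,

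$$\psi^{(j)}(w^{t+1})=O(\Gamma\|u_j(w^t)\|^2).$$

Thus $\eta_{t+1}=O(\eta_t^2)$. For small $c$, the iterates stay in the ball of radius $100h$ and converge to a point of $V_j$, and (8) holds.

By (4) and (6), the derivative $D_t=N_j'(w^t)$ satisfies

$$D_t=P_j(w^t)+O(\eta_t).\tag{11}$$

Since $P_j(w^{t+1})=P_j(w^t)+O(\eta_t)$, we get $(D_{t+1}-I)D_t=O(\eta_t)$. Hence the products $Z_t=D_t\cdots D_0$, with $Z_{-1}=I$, satisfy

$$\|Z_{t+1}-Z_t\|=O(\eta_t)\|Z_{t-1}\|.$$

As $\sum\eta_t=O(\eta_0)$ is small, these products are bounded. They converge, uniformly in $w$, to $D_0+O(\eta_0)$. This proves that $R_j$ is $C^1$, and gives (9).

Estimate (10) follows from (9), (7) and $P_j(w)-\Pi_j=O(h\Gamma)$. □

The tangent space of $V$ at $x$ is $\mathcal T=\operatorname{range}\Pi_{k-1}$, which has real dimension $2m$. Let $a(w)$ be the last row of $A(w)$, and define

$$g(w)=P_{k-1}(w)Q(w)^{-1}a(w)^*,\qquad \ell(w)=\|g(w)\|_w.$$

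Then $g(0)=e_k$, and the last column of $A_k^\dagger$ is $g/\ell^2$. Both $g$ and $\ell$ have first derivatives $O(\Gamma)$ and second derivatives $O(\Gamma^2)$.

Let $H=\psi_k''(0)$. To first order, $a(w)^*=e_k+\overline{Hw}+\rho w$. So, by (7),

$$\Pi_{k-1}g'(0)\xi=\Pi_{k-1}\overline{H\xi}+\rho\xi\qquad\text{for all }\xi\in\mathcal T.\tag{12}$$

The first term is antilinear in $\xi$, and an antilinear map has real trace zero. Thus the trace of (12) is $2m\rho$, whatever the second derivatives of $F$ may be. This is the essential use of the complex field. It says that the gradient flow mentioned in Section 1 has constant divergence. The next theorem is the discrete form of this property.

**Theorem 2.2.** Let $x$ be admissible with $\rho>5h$. Let $y=T(x)$, and let $J(x)$ be the Jacobian of $T:V\to V$ at $x$. Then

$$\rho(y)\ge(1-O(h\Gamma))(\rho-h)\tag{13}$$

and

$$J(x)\,\frac{\rho}{\rho(y)}\ge\exp\big(2mh\rho-O(\omega)\big).\tag{14}$$

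In the coordinates at $x$, the map $T$ is $C^1$ and $2$-Lipschitz on $\|w\|\le3h$. Moreover, $T$ is injective on the set of all admissible points with $\rho>5h$.

*Proof.* Write $\Pi=\Pi_{k-1}$ and $v=u_k/\|u_k\|_w$, so that $S(w)=X(w,hv(w))$.

We begin with the last two assertions. For $\|w\|\le3h$, (5) gives $\|u_k\|_w\ge(2-O(c))h$. By (6),

$$\|hv'\|\le(1+O(c))\,h/\|u_k\|_w+O(h\Gamma)\le\tfrac12+O(c).$$

Thus $\|S'-I\|\le\frac12+O(c)$ and, by (9), $\|T'-\Pi\|\le\frac12+O(c)$ on this ball. This gives the Lipschitz bound.

Since $S(0)=he_k$ and $\psi^{(k-1)}(he_k)=O(h^2\Gamma)$, (8) gives

$$y=he_k+O(h^2\Gamma).\tag{15}$$

Suppose that another admissible point with $\rho>5h$ is mapped to $y$. By (15), applied at both points, its coordinate $w$ satisfies $\|w\|\le3h$. As it belongs to $V$, (5) gives $\|\Pi w\|\ge(1-O(c))\|w\|$. Hence

$$0=\|T(w)-T(0)\|\ge(\tfrac12-O(c))\|w\|,$$

and $w=0$. This proves injectivity.

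On $V$ we have

$$\rho(w)=\frac{|\psi_k(w)|}{\ell(w)},\qquad v=-\frac{\psi_k}{|\psi_k|}\,\frac g\ell .$$

Let $\lambda=\ell'(0)e_k=O(\Gamma)$. By (5) and (15),

$$\psi_k(y)=-\rho+h+O(h^2\Gamma),\qquad \ell(y)=1+h\lambda+O(h^2\Gamma^2).$$

This proves (13), and shows that

$$\ln\frac{\rho(y)}\rho=\ln\Big(1-\frac h\rho\Big)-h\lambda+O(\omega).\tag{16}$$

Now let $\xi\in\mathcal T$. Differentiating $v$ along $V$, we get

$$v'(0)\xi=-\rho^{-1}U\xi+g'(0)\xi-(\ell'(0)\xi)e_k,\qquad U\xi=i(\operatorname{Im}\xi_k)e_k.$$

The map $U$ is a real orthogonal projector of rank one on $\mathcal T$. By (4), $S'(0)\xi=\xi+hv'(0)\xi+O(h^2\|\xi\|)$. The component of this vector orthogonal to $\mathcal T$ is $O(h\Gamma\|\xi\|)$. So (10) yields

$$\Pi T'(0)|_{\mathcal T}=I-\frac h\rho U+hY+O(h^2\Gamma^2),\qquad Y\xi=\Pi g'(0)\xi-(\ell'(0)\xi)e_k.$$

Here $Y=O(\Gamma)$ and, by (12), $\operatorname{tr}Y=2m\rho-\lambda$.

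Factor out $I-(h/\rho)U$, whose inverse is $I+\frac{h}{\rho-h}U$. Using $\ln\det(I+Z)=\operatorname{tr}Z+O(m\|Z\|^2)$ for $\|Z\|\le1/2$, we obtain

$$\ln\det\big(\Pi T'(0)|_{\mathcal T}\big)=\ln\Big(1-\frac h\rho\Big)+2mh\rho-h\lambda+O(\omega).\tag{17}$$

The projector $\Pi$ does not increase Euclidean volumes, and $Q(y)=I+O(h^2)$. Therefore $\ln J(x)$ is at least the left-hand side of (17) minus $O(mh^2)$. Subtracting (16) gives (14). □

We now introduce two functions on $V$. Let $C_1\ge c^{-2}$ be a sufficiently large absolute constant, and let

$$\Lambda=\big\{x\in V:\ |\rho-5h|\le\min\{h,\,C_1h^2\kappa\}\big\}.$$

Define

$$\theta=\begin{cases}1&\text{if }\rho\le4h\text{ or }x\in\Lambda,\\ \min\{1,C_1\omega\}&\text{otherwise,}\end{cases}\qquad\qquad G=1+\frac{\mathbf 1_{\{\rho>4h\}}}{2mh\rho}.$$

The function $G$ will bound the density of the iterates. The function $\theta$ is the fraction of them that the analysis discards to pay for the discretization error. Points with $\theta<1$ are admissible.

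**Theorem 2.3.** The image under $R_k$ of the measure $\mathbf 1_{\{\rho\le5h\}}(1-\theta)G\,\mu_{k-1}$ is at most $\mu_k$.

*Proof.* The measure is concentrated on $\mathcal E=\{\rho\le5h,\ \theta<1\}$, where $\rho>4h$. We use the coarea formula for $R_k:\mathcal E\to V_k$.

First we bound the normal Jacobian at $x\in\mathcal E$. It equals one if $m=1$. For $m>1$, take $\xi\in\operatorname{range}\Pi_k$. Then $\psi'(0)\xi=0$, so

$$N_k'(0)\xi=\xi+\rho\,(g/\ell^2)'(0)\xi+O(h^2\|\xi\|)=\xi+O(h\Gamma\|\xi\|).$$

Also, $N_k(0)=\rho e_k$ and $\psi(\rho e_k)=O(h^2\Gamma)$. Since $R_k=R_k\circ N_k$ and $\Pi_ke_k=0$, (10) and (12) give

$$\Pi_kR_k'(0)\xi=\xi+\rho\,\Pi_k\overline{H\xi}+O(h^2\Gamma^2\|\xi\|).$$

The middle term has norm $O(h\Gamma)$ and trace zero. As in the previous proof, $R_k'(0)$ multiplies volumes in $\operatorname{range}\Pi_k$ by at least $\exp(-O(mh^2\Gamma^2))$. The normal Jacobian is at least this large.

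Next, let $\mathcal F$ be a nonempty fiber of $R_k$ in $\mathcal E$. Take coordinates at a point of $\mathcal F$ where $\Gamma$ has a value $\Gamma_0\le2\inf_{\mathcal F}\Gamma$. By (8), $\mathcal F$ lies in the ball $\|w\|\le11h$. On this ball the map

$$w\mapsto(\psi(w),\Pi_kR_k(w))\in\mathbb C^k\times\mathbb C^{n-k}$$

has derivative $I+O(h\Gamma_0)$. Only its component $\psi_k$ varies on $\mathcal F$. So, on $\mathcal F$, the point $w$ is a $(1+O(h\Gamma_0))$-Lipschitz function of $\psi_k\in\mathbb C$. Moreover, $\rho(w)=(1+O(h\Gamma_0))|\psi_k(w)|$ belongs to $(4h,5h]$. Integration in polar coordinates gives

$$\int_{\mathcal F}\frac{d\,\mathrm{area}}{2mh\rho}\le(1+O(h\Gamma_0))\frac{2\pi h}{2mh}.$$

On $\mathcal F$ we also have

$$G\le\frac{1+10mh^2}{2mh\rho},\qquad 1-\theta\le\exp\big(-C_1mh^2\Gamma^2-C_1h\Gamma_0/10\big).$$

For large $C_1$, the integral over $\mathcal F$ of $(1-\theta)G$ divided by the normal Jacobian is therefore at most $\pi/m$. The result follows from the coarea formula and (3). □

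Let $K$ be a positive integer. We say that $x_0\in\mathbb P$ is *safe for* $\zeta\in V_n$ if the exact iteration, started at $x_0$ in stage 1, ends stage $n$ at $\zeta$ after at most $K$ iterations in total, each of which starts at a point with $\theta<1$. Define

$$\mathcal I(F)=\sum_{k=1}^n\int_{V_{k-1}}G\,\Big(\theta+\frac1K\Big)\,d\mu_{k-1},$$

where each term uses the functions of its own stage.

**Theorem 2.4.** Let $q(\zeta)$ be the $\mu_0$-measure of the points that are safe for $\zeta$. Then

$$\sum_{\zeta\in V_n}\max\{0,\,1/\mathcal D-q(\zeta)\}\le\mathcal I(F).$$

*Proof.* Fix a stage, and let $W=\{\rho>5h,\ \theta<1\}$. Let $x\in W$ and $y=T(x)$.

We claim that $\rho(y)>4h$. If $\rho\ge6h$, this follows from (13). If $\rho<6h$, then $\Gamma\le2\kappa$ and $\rho-h>4h+C_1h^2\kappa$. So the claim again follows from (13), for large $C_1$.

By (14), $J(x)\rho/\rho(y)\ge(1+2mh\rho)(1-\theta(x))$. Together with the claim, this gives

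$$1+\frac{(1-\theta(x))\,G(x)}{J(x)}\le G(T(x))\qquad\text{for all }x\in W.\tag{18}$$

Consider the following auxiliary random process. Draw $x_0$ from $\mu_0$ and run the exact iteration. Before each iteration, discard the run with probability $\theta(x)$, where $x$ is the current point.

We show by induction that the runs that reach stage $k$ enter it with a distribution bounded by $\mu_{k-1}$. This holds for $k=1$. Assume it for $k$. Let $b_t$ be the density, with respect to $\mu_{k-1}$, of the position after $t$ applications of $T$ in stage $k$. Then $b_0\le1$. Since $T$ is injective on $W$,

$$b_{t+1}(T(x))=(1-\theta(x))\,b_t(x)/J(x)\qquad\text{for }x\in W,$$

and $b_{t+1}=0$ outside $T(W)$. By (18) and induction on the number of terms,

$$\sum_{t\ge0}b_t\le G.\tag{19}$$

Theorem 2.3 now shows that the runs that complete stage $k$ have a distribution bounded by $\mu_k$. This finishes the induction.

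By (19), a run is discarded in stage $k$ with probability at most $\int G\theta\,d\mu_{k-1}$. The expected number of iterations performed in that stage is at most $\int G\,d\mu_{k-1}$.

Let $\tilde q(\zeta)$ be the probability that the run is never discarded and ends at $\zeta$ within $K$ iterations. Markov's inequality gives $\sum_\zeta\tilde q(\zeta)\ge1-\mathcal I(F)$. Since $\tilde q(\zeta)\le\min\{q(\zeta),1/\mathcal D\}$, the theorem follows. □

## 3 Implementation

Quadratic convergence allows us to replace exact restoration by a logarithmic number of Newton steps. Given $\Delta\in(0,1)$ and the iteration limit $K$, put

$$r=\Big\lceil\log_2\Big(2K+\log_2\frac{d_n}{d_1\Delta^3}\Big)\Big\rceil.\tag{20}$$

**Algorithm 3.1.** Set $x=x_0$ and $k=1$. An iteration consists of the following steps.

**Step 1.** *Newton Step.* Compute $s=s_k(x)$. If $\|s\|\le5\Delta_k$, go to Step 4.

**Step 2.** *Optimality Phase.* Set $z=[x+\Delta_ks/\|s\|]$.

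**Step 3.** *Feasibility Phase.* Set $x\leftarrow N_{k-1}^r(z)$ and finish the iteration.

**Step 4.** *New Constraint.* Set $x\leftarrow N_k^r(x)$. If $k=n$, return $x$. Otherwise, set $k\leftarrow k+1$.

The algorithm fails if a Newton step is undefined, or if nothing has been returned after $K$ iterations.

An iteration computes at most $r+1$ Newton steps. Each needs one evaluation of $F$ and $F'$ and one minimum-norm linear solve.

As usual, $x$ is an *approximate zero* associated with $\zeta\in V_n$ if

$$\operatorname{dist}(N_n^t(x),\zeta)\le2^{1-2^t}\operatorname{dist}(x,\zeta)\qquad\text{for all }t\ge0.$$

Let $p(\zeta)$ be the $\mu_0$-measure of the starting points from which Algorithm 3.1 returns such a point. Define

$$\varepsilon(F)=\sum_{\zeta\in V_n}\max\{0,\,1/\mathcal D-p(\zeta)\}.$$

This is the total variation distance between the outcome of a run from a uniform starting point and a uniformly chosen zero. In particular, it bounds the probability that no approximate zero is returned.

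**Theorem 3.1.** If $F$ is regular and $x_0$ is safe for $\zeta$, then Algorithm 3.1 returns an approximate zero associated with $\zeta$. Consequently, $\varepsilon(F)\le\mathcal I(F)$.

*Proof.* Let $E_t$ be the distance between the exact and the computed iterates after $t$ iterations, in the units of the current stage. We prove by induction that both runs are in the same stage and that $E_t\le\Delta^3$. Clearly, $E_0=0$.

Take coordinates at the exact iterate. It has $\theta<1$, so $h\Gamma\le c$ and $|\rho-5h|\ge h^2$. The computed iterate $w$ satisfies $\|w\|\le2\Delta^3\le2ch^2$. By (6),

$$\big|\,\|u_k(w)\|_w-\rho\,\big|=O((1+\Gamma\rho)\|w\|)=O(c)(h^2+h\rho).$$

For small $c$, this is less than $h^2$ if $\rho\le6h$, and less than $\rho/6$ if $\rho>6h$. In both cases it is less than $|\rho-5h|$. So the two runs take the same branch at Step 1.

The map applied by the exact run, $T$ or $R_k$, is $2$-Lipschitz on $\|w\|\le3h$, by Theorem 2.2 or (9). By (8), the new distance is at most $4E_t+2^{-2^r}$. A change of stage multiplies distances by $\sqrt{d_{k+1}/d_k}$. Hence, by (20),

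$$E_{t+1}\le4^K\sqrt{d_n/d_1}\;2^{-2^r}\le\Delta^3.$$

This completes the induction.

In the coordinates of the last iteration, the returned point lies in the ball $\|w-\zeta\|\le h$. There $P_n=0$ and $u_n(w)=O(\|w-\zeta\|)$. So (11) gives

$$\|N_n(w)-\zeta\|=O(\Gamma\|w-\zeta\|^2).$$

Since $h\Gamma\le c$, the returned point is an approximate zero. The last assertion follows from Theorem 2.4. □

It remains to estimate $\mathcal I(F)$. For $\rho>6h$ we have $\theta=O(\sqrt m\,h\Gamma)$, because $\min\{1,t^2\}\le t$. Using $\Gamma=\rho+\kappa$ and $\kappa\ge1$, we obtain

$$G\theta\le\mathbf 1_{\{\rho\le6h\}}+\frac{\mathbf 1_\Lambda}{2mh\rho}+O(h)\Big(\sqrt m\,(\rho+\kappa)+\frac{\kappa^2}\rho+\frac{\kappa\,\mathbf 1_{\{\rho>4h\}}}{m\rho^2}\Big).\tag{21}$$

**Theorem 3.2.** Let $F$ be regular. If $\Delta\to0$ and $K\Delta\to\infty$, then $\varepsilon(F)\to0$. Thus $p(\zeta)\to1/\mathcal D$ for every zero $\zeta$.

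*Proof.* In this proof only, constants may depend on $F$. Fix a stage.

On a small neighborhood $\mathcal U$ of $V_k$ in $V$, the function $\gamma$ is smooth and bounded away from zero, and $\kappa$ is bounded. In affine charts, $f_k$ can be used there as one of the local coordinates of $V$. In such coordinates $\rho=(1+O(|f_k|))|f_k|/\gamma_0$, where $\gamma_0>0$ depends only on the other coordinates. So, within $\mathcal U$, the set $\{\rho\le t\}$ has measure $O(t^2)$, and $\Lambda$ has measure $O(h^3)$. By (21),

$$\int_{\mathcal U}G\theta\,d\mu_{k-1}=O(h\ln(1/h)).$$

Outside $\mathcal U$, both $|f_k|$ and $\rho$ are bounded away from zero. Since $F_{k-1}'$ has full rank on the compact set $V$, we have $\kappa=O(1/\gamma)=O(\rho)$ there. For small $h$, it follows that $\theta=O(\min\{1,h^2\rho^2\})$ and

$$G\theta=O(\min\{1,h\rho\}).$$

Each component of $V$ has positive dimension, so it meets $V_k$. Hence the real analytic function $\gamma^2$ does not vanish identically on any component, and $\rho$ is finite almost everywhere. By dominated convergence, $\int_VG\theta\,d\mu_{k-1}\to0$.

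Finally, $1/\rho$ is integrable, so $\int_V G\,d\mu_{k-1}=O(1/\Delta)$. Thus $\mathcal I(F)\to0$. □

## 4 Random Systems

We consider systems of the form

$$f_i(x)=f_i^0(x)+\sum_{|\alpha|=d_i}\sqrt{d_i!/\alpha!}\;c_{i\alpha}x^\alpha,\qquad \max_{\|x\|=1}|f_i^0(x)|\le\beta.\tag{22}$$

Here $\beta\ge1$, the $f_i^0$ are fixed forms of degree $d_i$, and the $c_{i\alpha}$ are independent with density $\pi^{-1}e^{-|z|^2}$. If all $f_i^0$ vanish, $F$ is a *Kostlan system*, and we take $\beta=1$. This is the distribution in Smale's problem, and it is invariant under unitary changes of variables. Algorithm 3.1 is not affected by scaling the equations, so (22) also covers statement (c) of Section 1.

Fix a stage and a point $x\in\mathbb P$, and define $\varphi$ and $B$ as in Section 2. By unitary invariance of the Gaussian term:

- The homogeneous parts of $\varphi_1,\dots,\varphi_k$ are independent and Gaussian.
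- The value $f_k(x)$ has variance one, and each row of $B$ has identity covariance.
- At a unit vector, the part of degree $j\ge2$ of $\varphi_i$ has variance $(d/d_i)\binom{d_i}jd^{-j}$. This is at most $1/j!$, because $d_i\le d$.

Moreover, $|f_i^0(x+w/\sqrt{d_i})|\le\sqrt e\,\beta$ on the unit ball of $x^\perp$. By the Schwarz lemma, the mean of $\varphi_i(w)-\varphi_i(0)$ is $O(\beta)$ on this ball, and so is the mean of each row of $B$.

Let $\hat B$ consist of the first $k-1$ rows of $B$, and let $\nu(x)$ be the density of $F_{k-1}(x)$ at zero. The coarea (Kac–Rice) formula ([20], Chapter 13) states that, for measurable $\Phi\ge0$,

$$\mathbb E\int_V\Phi(F,x)\,d\mathrm{vol}=\mathrm{const}\int_{\mathbb P}\nu(x)\,\mathbb E\big[\Phi(F,x)\det(\hat B\hat B^*)\,\big|\,F_{k-1}(x)=0\big]\,dx.$$

Let $\mathbb E_x$ be the expectation for the conditional law in this formula, weighted by $\det(\hat B\hat B^*)$ and normalized. By (2), the volume of $V$ is almost surely constant. Dividing the formula by its case $\Phi=1$, we get

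$$\mathbb E\int_V\Phi\,d\mu_{k-1}\le\sup_x\mathbb E_x\Phi.\tag{23}$$

We also use the weight $\det(BB^*)=\gamma^2\det(\hat B\hat B^*)$, and write

$$\mathbb E_x'Z=\mathbb E_x[\gamma^2Z]/\mathbb E_x\gamma^2,\qquad |Z|_t=(\mathbb E'_x|Z|^t)^{1/t}.$$

**Theorem 4.1.** For the system (22) and every $x$,

$$\mathbb E_x\gamma^2=O(m\beta^2),\qquad |1/\gamma|_3=O(m^{-1/2}),\qquad |\kappa|_3=O(\beta n^{3/2}m^{-1/2}).$$

For a Kostlan system, $|\kappa|_3=O(n/m)$.

*Proof.* Let $\gamma_i$ be the distance from row $i$ of $B$ to the span of the other rows, so that $\gamma=\gamma_k$. Given the other rows, and before weighting, $\gamma_i$ is the norm of a Gaussian vector in $\mathbb C^m$ with identity covariance and mean $O(\beta)$. This proves the first estimate.

Under the same conditioning,

$$\mathbb E\gamma_i^2\ge m,\qquad \mathbb E\gamma_i^4=O((\mathbb E\gamma_i^2)^2),\qquad \mathbb E\gamma_i^{-3/2}=O(m^{-3/4}).$$

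For the last bound, note that the probability of a ball centered at the origin is largest when the mean is zero.

Given the other rows, the weight $\det(BB^*)$ is proportional to $\gamma_i^2$. Therefore $|1/\gamma_i|_{7/2}=O(m^{-1/2})$, which proves the second estimate. By the Cauchy–Schwarz inequality, the norm of each row is $O(\beta\sqrt n)$ in $|\cdot|_{21}$. Since $\|B^+\|^2\le\operatorname{tr}(BB^*)^{-1}=\sum_i\gamma_i^{-2}$, we obtain

$$\big|\,\|B^+\|\,\big|_{7/2}=O(\sqrt{n/m}),\qquad \big|\,\|B\|\,\big|_{21}=O(\beta n).\tag{24}$$

For $j\ge2$, let $L_j$ be the maximum norm, on the unit ball, of the centered part of degree $j$ of $\varphi$. Its law is not affected by the conditioning or the weights. By Cauchy's inequality, that part is $ejL_j$-Lipschitz on the ball. So $L_j$ is at most twice its maximum over a net of $(12j)^{2n}$ points. The Gaussian tail bound at each point gives

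$$\operatorname{Prob}\big(L_j>2t/\sqrt{j!}\big)\le2^n(12j)^{2n}e^{-t^2/2}.$$

Hence $|L_j|_{21}=O(\sqrt{nj/j!})$. Summing over $j$ and adding the means, we get $|L|_{21}\le\big|\,\|B\|\,\big|_{21}+O(\beta\sqrt n)$. By Hölder's inequality,

$$|\kappa|_3\le\big|\,\|B^+\|\,\big|_{7/2}\,\Big(\big|\,\|B\|\,\big|_{21}+O(\beta\sqrt n)\Big).\tag{25}$$

With (24), this proves the third estimate.

Now let $F$ be a Kostlan system. Under $\mathbb E_x'$, the eigenvalues of $BB^*$ have the joint density (see [21])

$$\frac1{Z_{k,m}}\prod_it_i^me^{-t_i}\prod_{i<j}(t_i-t_j)^2,\qquad Z_{k,m}=\prod_{j=1}^kj!\,(m+j-1)!.$$

This is the law of the squared singular values of a standard complex Gaussian $k\times(n+1)$ matrix. The net argument therefore gives $\big|\,\|B\|\,\big|_{21}=O(\sqrt n)$.

For the smallest eigenvalue $t$ we argue as in [21], bounding $(t_j-t)^2$ by $t_j^2$. Its density is then at most

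$$kt^m\frac{Z_{k-1,m+2}}{Z_{k,m}}=\frac{(n+1)!\;t^m}{(k-1)!\,m!\,(m+1)!}\le\frac{(n+1)^{m+1}t^m}{m!\,(m+1)!}.$$

Integrating, we find that, for $\tau\ge1$,

$$\operatorname{Prob}\Big(\|B^+\|>\tau\,\frac{e\sqrt{n+1}}{m+1}\Big)\le\tau^{-2(m+1)}\le\tau^{-4}.$$

So $\big|\,\|B^+\|\,\big|_{7/2}=O(\sqrt n/m)$, and (25) gives the last estimate. □

**Theorem 4.2.** Let $0<\Delta\le1/(4n)$. For a Kostlan system,

$$\mathbb E\,\varepsilon(F)=O\Big(n^2\Delta\ln\frac1\Delta+\frac{\ln(2n)}{K\Delta}\Big).\tag{26}$$

For the general system (22),

$$\mathbb E\,\varepsilon(F)=O\Big(\beta^4n^4\Delta\ln\frac1\Delta+\frac{\beta\ln(2n)}{K\Delta}\Big).\tag{27}$$

*Proof.* The system is almost surely regular. By Theorem 3.1 and (23), it suffices to bound $\mathbb E_xG$ and $\mathbb E_x[G\theta]$ in each stage. Note that $\Delta\le h\le1/4$.

Under $\mathbb E_x$, the value $f_k(x)$ is independent of $(\gamma,\kappa)$. Its density is at most $1/\pi$, and its mean modulus is $O(\beta)$. So, given $(\gamma,\kappa)$, the density of $\rho$ at $t$ is at most $2\gamma^2t$. The conditional means of

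$$\rho,\qquad \rho^{-1},\qquad \mathbf 1_{\{\rho>4h\}}\rho^{-2},\qquad \mathbf 1_{\{\rho\le6h\}},\qquad \mathbf 1_\Lambda\rho^{-1}$$

are therefore bounded, respectively, by

$$O(\beta/\gamma),\qquad 3\gamma,\qquad 1+2\gamma^2\ln(1/\Delta),\qquad 6\gamma h,\qquad 4C_1\gamma^2h^2\kappa.$$

Inserting these bounds in (21), we get

$$\mathbb E_x[G\theta]=O(h)\;\mathbb E_x\Big[\sqrt m\Big(\frac\beta\gamma+\kappa\Big)+\gamma\kappa^2+\frac{\gamma^2\kappa}m\ln\frac1\Delta\Big].$$

Now use $\mathbb E_xZ=\mathbb E_x\gamma^2\cdot\mathbb E_x'[Z/\gamma^2]$. Each resulting term contains at most three factors $\kappa$ or $1/\gamma$. By Hölder's inequality, Theorem 4.1 and $h=\Delta\sqrt m$,

$$\mathbb E_x[G\theta]=O(\Delta\beta^2)\Big(\beta\sqrt m+m|\kappa|_3^2+\sqrt m\,|\kappa|_3\ln\frac1\Delta\Big).$$

For a Kostlan system, this is

$$O(\Delta)\Big(\frac{n^2}m+\frac n{\sqrt m}\ln\frac1\Delta\Big).$$

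In general, it is $O(\beta^4n^3\Delta\ln(1/\Delta))$. Summing over $m=1,\dots,n$ gives the first terms of (26) and (27).

Finally,

$$\mathbb E_xG\le1+\frac{3\,\mathbb E_x\gamma}{2mh}=O\Big(\frac\beta{m\Delta}\Big).$$

Summing over $m$ gives the second terms. □

**Theorem 4.3.** There are absolute constants $c_2,C_2>0$ with the following property. For $\delta\in(0,1/2)$, run Algorithm 3.1 on the system (22) with

$$\Delta=\frac{c_2\,\delta}{\beta^4n^b\ln(\beta n/\delta)},\qquad K=\Big\lceil\frac{C_2\,\beta\ln(2n)}{\delta\Delta}\Big\rceil,$$

where the exponent $b$ is specified below.

(a) Let $F$ be a Kostlan system, $\beta=1$ and $b=2$. For every fixed $x_0\in\mathbb P$, an approximate zero is returned with probability at least $1-\delta$. The number of iterations is at most

$$K=O\big(n^2\delta^{-2}\ln^2(n/\delta)\big).$$

(b) In the general case, let $b=4$ and draw $x_0$ from $\mu_0$, independently of $F$. An approximate zero is returned with probability at least $1-\delta$. The number of iterations is at most

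$$K=O\big(\beta^5n^4\delta^{-2}\ln^2(\beta n/\delta)\big).$$

In both cases, each iteration uses $O(\ln(\beta n/\delta)+\ln\ln(3d_n/d_1))$ Newton steps.

*Proof.* We have $\ln(1/\Delta)=O(\ln(\beta n/\delta)+\ln(1/c_2))$. For small $c_2$ and large $C_2$, the right-hand side of (26) in case (a), and of (27) in case (b), is at most $\delta$. This proves both probability bounds for a uniformly distributed $x_0$.

Algorithm 3.1 commutes with unitary changes of variables. These act transitively on $\mathbb P$ and preserve the Kostlan distribution. So, in case (a), the probability of success is the same for all $x_0$.

The count of Newton steps follows from (20). □

**Remark 4.1.** In case (a) the algorithm is deterministic, and the probability refers only to the input. Its parameters depend on $n$, $\delta$ and the degrees, but not on the coefficients. The quantities $\kappa$, $\Gamma$, $\theta$ and $G$ belong to the proof and are never computed.

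## 5 Conclusions

The experiments in [2, 3] suggested that a local method with controlled steps needs little else to be robust. For complex polynomial systems we have proved a statement of this kind. Equations are incorporated one at a time, as in the methods of Brown and Brent, and restored after each step. On a regular system, a small steplength bound then makes all zeros almost equally likely outcomes of a uniformly random start. On Kostlan systems, $O(n^2\log^2n)$ iterations give any fixed success probability below one, for all degrees.

Our algorithm differs from the one tested in [2], whose optimality phase minimizes a Lagrangian. Also, (5) and (15) show that the controlled steps in our analysis do reduce $|f_k|$. What the proof establishes is that this decrease need not be tested.

The results assume exact arithmetic. The absolute constants have not been evaluated, and no numerical experiments are reported. The dependence on $\delta$ in Theorem 4.3 is too weak to give a finite average running time by restarting with smaller bounds. Finally, the trace cancellation in (12) has no real counterpart. For real random equations, obstructions to a broad class of algorithms are proved in [22].

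## References

[1] MARTÍNEZ, J.M., and PILOTTA, E.A., *Inexact Restoration Algorithms for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 104, pp. 135–163, 2000.

[2] BIRGIN, E.G., and MARTÍNEZ, J.M., *Local Convergence of an Inexact-Restoration Method and Numerical Experiments*, Journal of Optimization Theory and Applications, Vol. 127, pp. 229–247, 2005.

[3] MORÉ, J.J., and COSNARD, M.Y., *Numerical Solution of Nonlinear Equations*, ACM Transactions on Mathematical Software, Vol. 5, pp. 64–85, 1979.

[4] BROWN, K.M., *A Quadratically Convergent Newton-Like Method Based upon Gaussian Elimination*, SIAM Journal on Numerical Analysis, Vol. 6, pp. 560–569, 1969.

[5] BRENT, R.P., *Some Efficient Algorithms for Solving Systems of Nonlinear Equations*, SIAM Journal on Numerical Analysis, Vol. 10, pp. 327–344, 1973.

[6] BELLAVIA, S., GRATTON, S., MORINI, B., and TOINT, Ph.L., *An Objective-Function-Free Algorithm for General Smooth Constrained Optimization*, arXiv:2602.11770, 2026.

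[7] SMALE, S., *Mathematical Problems for the Next Century*, Mathematical Intelligencer, Vol. 20, pp. 7–15, 1998.

[8] BELTRÁN, C., and PARDO, L.M., *Fast Linear Homotopy to Find Approximate Zeros of Polynomial Systems*, Foundations of Computational Mathematics, Vol. 11, pp. 95–129, 2011.

[9] BÜRGISSER, P., and CUCKER, F., *On a Problem Posed by Steve Smale*, Annals of Mathematics, Vol. 174, pp. 1785–1836, 2011.

[10] LAIREZ, P., *A Deterministic Algorithm to Compute Approximate Roots of Polynomial Systems in Polynomial Average Time*, Foundations of Computational Mathematics, Vol. 17, pp. 1265–1292, 2017.

[11] LAIREZ, P., *Rigid Continuation Paths I. Quasilinear Average Complexity for Solving Polynomial Systems*, Journal of the American Mathematical Society, Vol. 33, pp. 487–526, 2020.

[12] BÜRGISSER, P., CUCKER, F., and LAIREZ, P., *Rigid Continuation Paths II. Structured Polynomial Systems*, Forum of Mathematics, Pi, Vol. 11, e12, 2023.

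[13] ARMENTANO, D., and SHUB, M., *Smale's Fundamental Theorem of Algebra Reconsidered*, Foundations of Computational Mathematics, Vol. 14, pp. 85–114, 2014.

[14] NAZAROV, F., SODIN, M., and VOLBERG, A., *Transportation to Random Zeroes by the Gradient Flow*, Geometric and Functional Analysis, Vol. 17, pp. 887–935, 2007.

[15] HOLDEN, N., PERES, Y., and ZHAI, A., *Gravitational Allocation on the Sphere*, Proceedings of the National Academy of Sciences, Vol. 115, pp. 9666–9671, 2018.

[16] BIRAN, P., *Lagrangian Barriers and Symplectic Embeddings*, Geometric and Functional Analysis, Vol. 11, pp. 407–464, 2001.

[17] HAUENSTEIN, J.D., SOMMESE, A.J., and WAMPLER, C.W., *Regeneration Homotopies for Solving Systems of Polynomials*, Mathematics of Computation, Vol. 80, pp. 345–377, 2011.

[18] MUMFORD, D., *Algebraic Geometry I: Complex Projective Varieties*, Springer-Verlag, Berlin, Germany, 1976.

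[19] SHUB, M., and SMALE, S., *Complexity of Bezout's Theorem IV: Probability of Success; Extensions*, SIAM Journal on Numerical Analysis, Vol. 33, pp. 128–148, 1996.

[20] BLUM, L., CUCKER, F., SHUB, M., and SMALE, S., *Complexity and Real Computation*, Springer-Verlag, New York, NY, 1998.

[21] EDELMAN, A., *Eigenvalues and Condition Numbers of Random Matrices*, SIAM Journal on Matrix Analysis and Applications, Vol. 9, pp. 543–560, 1988.

[22] MONTANARI, A., and SUBAG, E., *Tight Lipschitz Hardness for Solving Random Polynomial Equations*, arXiv:2611.28390, 2026.
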